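# Semiparametric stagewise regression is tuned by the tails of its errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The stagewise estimator of Matsuno and Naito (2026) adjusts a parametric fit by a convex combination of Gaussian kernel functions, each multiplied by one residual. Its bandwidths come from a fixed grid. This paper asks whether such an estimator can be consistent, and what then determines its resolution. The answer is the lighter tail of the error distribution.

The estimator is consistent for all bounded regression functions if and only if the errors are unbounded in both directions. In Bernoulli and Poisson regression it is inconsistent for every continuous non-analytic target. If $b_n$ denotes the extreme quantile of the lighter tail, the error matches that of best polynomial approximation of degree $(1+o(1))\ln b_n/\ln\ln b_n$, whatever the grid. For targets such as $e^x$, the rate is slower than every power of $n$ under normal errors, but nearly parametric under Student errors. Adding Student noise to normal data therefore makes the unchanged algorithm minimax rate optimal over entire functions of exponential type.

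## 1 Introduction

A nonparametric regression estimator normally owes its consistency to a smoothing parameter that changes with the sample size. The estimator of Matsuno and Naito (2026) appears to have none. It starts from a parametric fit and builds a dictionary of "words," one for each observation and each bandwidth in a finite grid. A stagewise algorithm then minimizes the empirical risk over their convex hull. Their Theorem 4.1 bounds the risk, for a truncated dictionary, by vanishing terms plus an "essential bias," the divergence from the target to this hull. That bias is not evaluated.

In this paper, we ask whether the bias vanishes when the grid stays fixed, and at what rate. The height of a word is proportional to a residual, so the size of the hull depends on the largest errors in the sample.

To illustrate the consequences, take a uniform design on $[-1,1]$ and any fixed grid. Our results give the following squared $L_2$ errors, in probability.

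| Errors | $\mu(x)=\lvert x\rvert$ | $\mu(x)=e^x$ |
|---|---|---|
| Normal | $\sim\dfrac{16}{3\pi}\Big(\dfrac{\ln\ln\ln n}{\ln\ln n}\Big)^3$ | $\exp\{-\Theta(\ln\ln n\cdot\ln\ln\ln n)\}$ |
| Student $t_\nu$, $\nu>2$ | $\sim\dfrac{2\nu^3}{3\pi}\Big(\dfrac{\ln\ln n}{\ln n}\Big)^3$ | $O_P\Big(\dfrac{\ln n}{n\ln\ln n}\Big)$ |

In both columns the heavier tail gives the faster rate. No stopping rule improves the first row, because the lower bounds hold for every member of the hull.

We now compare this with earlier work. With one bandwidth and equal weights, the adjustment is the local constant estimator of Fan, Wu and Feng (2009), whose bias generally persists unless the bandwidth shrinks. Choosing unequal probability weights is known as tilting; see Hall and Huang (2001) and Doosti and Hall (2016). The closest result for regression is Theorem 3 of Boroumand et al. (2021), in which a tilted smoother inherits the rate of a comparator. Its proof uses weights that are functions of the design points, and its kernel condition excludes the Gaussian kernel. The effect studied here arises because the weights can also depend on the errors.

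Gaussian kernels of fixed bandwidth have been studied in learning theory. Smale and Zhou (2003) showed that their approximation error can decay only logarithmically in the radius of the function class. Lin and Reimherr (2025) obtained minimax Sobolev rates with exponentially small regularization. In those studies the user sets the radius. Heavy tails, for their part, are known to be able to slow least squares down (Han and Wellner, 2019). We know of no earlier consistency criterion or two-sided rate for the present estimator.

Our proofs borrow several ideas:

- The reduction of Gaussian kernels to polynomials is standard, and is used for example by Lin and Reimherr (2025).
- Moment matching for Gaussian mixtures appears in Ghosal and van der Vaart (2001), and norming sets in Jetter, Stöckler and Ward (1999).
- Support-function arguments relating the size of a random polytope to tail probabilities appear in Guédon et al. (2022).
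- Ibragimov (2000, 2001) studied extrapolation and minimax estimation of entire functions.

Section 2 fixes the estimator and the notation. Section 3 states the consistency criterion and the rates. Section 4 gives two rate optimal modifications, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The semiparametric estimator

We observe i.i.d. pairs with $Y_i=\mu(X_i)+\epsilon_i$, where $X_i$ has density $q$ on $\mathbb D=[-1,1]^d$. The norm and inner product of $L_2(q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and a subscript $n$ denotes their empirical versions. The supremum norm on $\mathbb D$ is $\|\cdot\|_\infty$. For real or complex vectors, $|z|=\sum_j|z_j|$.

Let $\mathbb H$ be a fixed nonempty finite set of positive-definite matrices, and let $K_H$ be the $N(0,H)$ density. Put $\pi_k=\tau/(k-1+\tau)$ for some $\tau\ge2$. The estimator of Matsuno and Naito (2026), with additive adjustment and their dictionary $\mathcal D_0$, is obtained as follows.

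**⟨Step 1⟩** Fit $\widehat m(x)=[1\ x^\top]\widehat\theta$ and put $r_i=Y_i-\widehat m(X_i)$.

**⟨Step 2⟩** Let $\mathcal D_0$ consist of the words
$$
B_{i,H}(x)=\frac{r_iK_H(X_i-x)}{n^{-1}\sum_jK_H(X_j-x)},\qquad i\le n,\ H\in\mathbb H. \tag{2.1}
$$
Starting from $\xi_0=0$, put $\xi_k=(1-\pi_k)\xi_{k-1}+\pi_kB_k$, where $B_k\in\mathcal D_0$ minimizes $\|Y-\widehat m-\xi_k\|_n^2$.

**⟨Step 3⟩** Return $\widehat\mu=\widehat m+\xi_I$.

The estimator belongs to $\mathcal F_n=\widehat m+\mathrm{co}(\mathcal D_0)$. We measure the essential bias by
$$
\beta_n=\min_{f\in\mathcal F_n}\|f-\mu\|.
$$

In Bernoulli and Poisson regression, let $u$ be the logit and log link, respectively. Then $r_i=Y_i-u^{-1}(\widehat m(X_i))$, and the $j$-th term in the denominator of (2.1) is multiplied by $(u^{-1})'(\widehat m(X_j))$. The estimator is $u^{-1}(f)$ for some $f\in\mathcal F_n$. Its loss $D_U(\mu,u^{-1}(f))$ is the Kullback–Leibler divergence averaged over $q$. These two models appear only in Theorem 3.1(iii).

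It is useful to cancel a Gaussian factor in (2.1). Define
$$
\varphi_H(z,y)=e^{z^\top H^{-1}y-y^\top H^{-1}y/2},\qquad 
\widehat S_H(z)=\frac1n\sum_j\varphi_H(z,X_j),\qquad 
\widehat S=\prod_{H\in\mathbb H}\widehat S_H .
$$
Then $B_{i,H}=r_i\varphi_H(\cdot,X_i)/\widehat S_H$. The *mass* of a convex representation $f=\widehat m+\sum\lambda_{i,H}B_{i,H}$ is
$$
\rho=1+|\widehat\theta|+\sum_{i,H}\lambda_{i,H}|r_i| .
$$

The lighter tail of the errors and its extreme quantile are
$$
p(t)=\min\{\mathbb P(\epsilon\ge t),\mathbb P(\epsilon\le-t)\},\qquad 
b(s)=\sup\{t\ge0:p(t)\ge1/s\},\qquad b_n=b(n).
$$
Thus $b(s)\to\infty$ exactly when the errors are unbounded in both directions.

Finally, $\mathcal P_k$ denotes the real polynomials of total degree at most $k$, and $E_k(\mu)=\min_{P\in\mathcal P_k}\|\mu-P\|$. The class $\mathcal E(M,a)$ consists of the entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy $|F(z)|\le Me^{a|z|}$.

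## 3 Theoretical results

The following conditions are in force throughout.

- **(A1)** The density $q$ is bounded away from $0$ and $\infty$ on $\mathbb D$, and $\mu$ is bounded and measurable.
- **(A2)** The error is independent of $X$, with mean $0$ and variance $\sigma^2<\infty$.
- **(A3)** $\widehat\theta=O_P(1)$.
- **(A4)** $I\ge n^2$.

Condition (A4) serves only to make the optimization error negligible. For the rates we add a regularity condition.

- **(A5)** $b(s)\to\infty$ and $\ln b(s\ln s)/\ln b(s)\to1$ as $s\to\infty$.

It holds for normal, Laplace, symmetrized lognormal and Student errors. We write
$$
k_n=\frac{\ln b_n}{\ln\ln b_n},\qquad 
\ell_n=\frac{\ln n}{\ln\ln n},\qquad 
\underline b_n=b\Big(\frac{n}{(\ln n)^{2d+1}}\Big),\qquad 
\overline b_n=b(n\ln n).
$$
Chebyshev's inequality gives $b_n\le\sigma\sqrt n$. Applying (A5) finitely many times gives $\ln\underline b_n\sim\ln b_n\sim\ln\overline b_n$.

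We abbreviate "with probability approaching one" by w.p.a.1. Positive constants $c,C$ may change from line to line, but never depend on $n$ or on the sample.

The theorems rest on two lemmas. The first reduces the estimation error to the bias.

**Lemma 3.1.** We have
$$
\beta_n\le\|\widehat\mu-\mu\|\le(1+n^{-1/4})\beta_n+O_P\Big(\sqrt{\ell_n^d/n}\Big).
$$

After squaring, the stochastic term has order $\ell_n^d/n$, at the cost of a factor arbitrarily close to one on $\beta_n^2$. The corresponding term in the expected-risk bound of Matsuno and Naito (2026) has order $n^{-1/2}$. Lemma 3.1 also needs no truncation of the dictionary.

The second lemma describes the hull from inside and from outside.

**Lemma 3.2.** Suppose $b(s)\to\infty$, and fix $a>0$ and $\delta\in(0,1)$. The following hold w.p.a.1.

(i) For every $g\in\mathcal E(\underline b_n^{\,1-\delta},a)$ there is $f\in\mathcal F_n$ with
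$$
\|f-g\|_\infty\le\exp(-c\ln\underline b_n\ln\ln\underline b_n).
$$

(ii) Every $f\in\mathcal F_n$ with $\|f-\mu\|\le1$ has mass at most $C\overline b_n$ and satisfies $f\widehat S\in\mathcal E(C\overline b_n,a_0)$. Here $a_0$ depends only on $d$ and $\mathbb H$.

Consistency can now be characterized.

**Theorem 3.1.**

(i) If the errors are unbounded in both directions, then $\|\widehat\mu-\mu\|\to0$ in probability for every bounded measurable $\mu$.

(ii) If the errors are bounded on at least one side, then $1/\beta_n=O_P(1)$ for every continuous $\mu$ that is not real analytic in the interior of $\mathbb D$.

(iii) Replace (A2) by the Bernoulli or Poisson model. If $u(\mu)$ is finite and continuous on $\mathbb D$ but not real analytic in its interior, then
$$
\Big\{\min_{f\in\mathcal F_n}D_U(\mu,u^{-1}(f))\Big\}^{-1}=O_P(1).
$$

Thus the unbounded upper tail of a Poisson response is not enough for consistency.

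**Remark.** The truncated dictionary $\mathcal D_0(\Delta_1,\Delta_2,c)$ of Matsuno and Naito (2026) retains only words with $|r_i|\le C(\Delta_1+|\widehat\theta|)$. The proof of (ii) therefore applies to it under every error distribution. Truncation removes the words responsible for (i).

The next theorem identifies the resolution of the estimator, including its leading constant.

**Theorem 3.2.** Assume (A5). For every $\delta\in(0,1)$ there is $c>0$ such that, w.p.a.1,
$$
E_{(1+\delta)k_n}(\mu)-e^{-ck_n}\le\beta_n\le\|\widehat\mu-\mu\|\le E_{(1-\delta)k_n}(\mu)+e^{-ck_n}.
$$
In particular, if $k\mapsto E_k(\mu)$ is regularly varying, then
$$
\|\widehat\mu-\mu\|/E_{k_n}(\mu)\to1\quad\text{in probability.}
$$

Neither the bandwidths nor the parametric fit appears in $k_n$. For normal errors $k_n\sim\ln\ln n/(2\ln\ln\ln n)$, and for $t_\nu$ errors $k_n\sim\ell_n/\nu$.

As an example, take $\mu(x)=|x|$ and the uniform design on $[-1,1]$. With $L_j$ the Legendre polynomial, the squared orthonormal coefficient of even order $j\ge2$ is
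$$
\frac{(2j+1)L_j(0)^2}{(j-1)^2(j+2)^2}\sim\frac4{\pi j^4}.
$$
Hence $E_k(\mu)^2\sim2/(3\pi k^3)$, which gives the entries for $|x|$ in Section 1.

For entire targets, the remainder $e^{-ck_n}$ is too coarse. We treat them separately.

**Theorem 3.3.** Assume (A5), and let $\mu\in\mathcal E(M,a)$.

(i) We have
$$
\|\widehat\mu-\mu\|\le\exp(-c\ln b_n\ln\ln b_n)+O_P\Big(\sqrt{\ell_n^d/n}\Big).
$$

(ii) Suppose that, for some $v\in\mathbb R^d$,
$$
\liminf_{t\to\infty}\frac1t\ln\max_{w\in\mathbb C,\,|w|=t}|\mu(wv)|>0. \tag{3.1}
$$
Then $\beta_n\ge\exp(-C\ln b_n\ln\ln b_n)$ w.p.a.1.

(iii) If $\mathbb H=\{H\}$ and $\mu(x)=e^{\zeta^\top x}$ with $\zeta\in\mathbb R^d\setminus\{0\}$, then
$$
\frac{\ln(1/\beta_n)}{\ln b_n\ln\ln b_n}\to\frac1\omega\quad\text{in probability},\qquad 
\omega=\operatorname{arccosh}\Big(1+\max_j|(H\zeta)_j|\Big).
$$

All five targets in the low-dimensional normal simulations of Matsuno and Naito (2026) belong to some $\mathcal E(M,a)$, and they satisfy (3.1) along a coordinate axis. For any such target, (i) and (ii) show that a rate $O_P(n^{-c})$ holds for some $c>0$ **if and only if**
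$$
\liminf_{n\to\infty}\ \ln b_n/\ell_n>0 .
$$
Normal, Laplace and even lognormal tails are too light for this. Under any Student errors with finite variance, the squared error is $O_P(\ell_n^d/n)$.

## 4 Implementation

The results suggest two ways to enlarge the hull. In both, $\widehat\theta$ is the least squares estimator.

- **(M1)** Run the unchanged algorithm on $Y_i+W_i$, where the $W_i$ are i.i.d. $t_\nu$ variables, $\nu>2$, independent of the data.
- **(M2)** Keep the data, and replace each word by the two words having $\pm n^{1/4}$ in place of $r_i$.

**Proposition 4.1.** Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, and fix $M,a>0$. Under either modification,
$$
\|\widehat\mu-\mu\|^2=O_P(\ell_n^d/n)\quad\text{uniformly over }\mu\in\mathcal E(M,a).
$$
This rate is optimal: for some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\mu}\ \sup_{\mu\in\mathcal E(M,a)}
\mathbb P\big(\|\widetilde\mu-\mu\|^2\ge c\,\ell_n^d/n\big)>0,
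$$
where the infimum is over all estimators, including randomized ones.

Modification (M2) is the natural one to use, since it adds no variance. Modification (M1) shows that the original algorithm can gain almost a factor $n$ in squared error from having its data corrupted.

## 5 Concluding remarks

- With a fixed grid, the smoothing parameter of the stagewise estimator is the extreme quantile $b_n$ of the lighter error tail.
  - Consistency for all bounded targets is equivalent to $b_n\to\infty$ (Theorem 3.1).
  - The effective polynomial degree is asymptotically $\ln b_n/\ln\ln b_n$ (Theorem 3.2).
  - The bandwidth does not enter this degree, although it enters the exponent for exponential targets (Theorem 3.3).
- The results are asymptotic and hold in probability. They do not contradict the good performance reported by Matsuno and Naito (2026) at moderate sample sizes.
- We have not treated multiplicative adjustment, the dictionaries of univariate and bivariate words, or grids that shrink with $n$.

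## Appendix: Proofs

### A.1 Auxiliary lemmas and their proofs

We use four classical facts, for integers $k\ge1$ and $P\in\mathcal P_k$.

**(F1)** Markov's inequality states that $\|\partial_jP\|_\infty\le k^2\|P\|_\infty$. Hence $P$ oscillates by at most $\|P\|_\infty/2$ on a subcube of side $1/(2dk^2)$. With (A1), this gives $\|P\|_\infty\le Ck^d\|P\|$.

**(F2)** The absolute values of the coefficients of $P$ sum to at most $C^k\|P\|$, by (F1) and the tensor Chebyshev expansion. Hence $|P(z)|\le C^k(1+|z|)^k\|P\|$. For each fixed $a>0$, it follows that $P\in\mathcal E(C^kk!\|P\|,a)$.

**(F3)** Let $F\in\mathcal E(M,a)$, and let $F^{[k]}$ be its Taylor polynomial of degree $k$ at $0$. Cauchy's estimates give $|\partial^\alpha F(0)|\le M(ea)^{|\alpha|}$ and
$$
|F(z)-F^{[k]}(z)|\le M(ea|z|/k)^k\qquad\text{for }k\ge2ea|z|.
$$

**(F4)** Let $F$ be real on $\mathbb D$, and holomorphic and bounded by $M$ on a fixed complex neighborhood of $\mathbb D$. Truncating its Chebyshev expansion gives $Q\in\mathcal P_k$ with $\|F-Q\|_\infty\le CMe^{-ck}$.

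**Lemma A.1.** There are $a_0>0$ and a complex neighborhood $\Omega$ of $\mathbb D$ such that, for every sample and every $f\in\mathcal F_n$ of mass $\rho$:

(a) $c\le|\widehat S_H|\le C$ on $\Omega$, and $\widehat S_H,\widehat S\in\mathcal E(1,a_0)$.

(b) $|f|\le C\rho$ on $\Omega$, and $f\widehat S\in\mathcal E(C\rho,a_0)$.

(c) If, for some $T\ge0$, all $r_i\ge-T$ or all $r_i\le T$, then $\rho\le C(1+|\widehat\theta|+T+|f(x)|)$ for every $x\in\mathbb D$.

*Proof.* Choose a bounded $\Omega$ on which $|\operatorname{Im}(z^\top H^{-1}y)|\le1$ for all $y\in\mathbb D$ and $H\in\mathbb H$. There, $c\le\operatorname{Re}\varphi_H\le|\varphi_H|\le C$. On all of $\mathbb C^d$ we have $|\varphi_H(z,y)|\le e^{C|z|}$ and $|\widehat m(z)|\le|\widehat\theta|e^{|z|}$. This proves (a) and (b).

If all $r_i\ge-T$, then $\sum\lambda_{i,H}r_i^-\le T$ and
$$
f(x)-\widehat m(x)\ge c\sum\lambda_{i,H}r_i^+-CT.
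$$
This proves (c), the other case being symmetric. ∎

For an entire function $F$, define the linear functional $\Lambda_F(P)=[P(\partial)F](0)$. If $F(z)=e^{z^\top y}$, then $\Lambda_F(P)=P(y)$.

**Lemma A.2.** Suppose $R=\underline b_n\to\infty$. Fix $H\in\mathbb H$, $a>0$ and $\delta\in(0,1)$, and let $k\to\infty$ with $k=O(\ln n)$. W.p.a.1, for every $F\in\mathcal E(R,a)$ satisfying
$$
|\Lambda_F(P)|\le R^{1-\delta}\|P\|_\infty\qquad(P\in\mathcal P_k),
$$
there is $\xi\in\mathrm{co}(\mathcal D_0)$ with $\|\xi-F(H^{-1}\cdot)/\widehat S_H\|_\infty\le CR(C/k)^k$.

*Proof. Step 1: the available residuals.* Partition $\mathbb D$ into cubes of side $1/(2dk^2)$. For each fixed $t$,
$$
\mathbb P(t\le\pm\epsilon\le R)\to\mathbb P(\pm\epsilon\ge t)>0.
$$
We can therefore choose $t_n\to\infty$ so slowly that both probabilities $\mathbb P(t_n\le\pm\epsilon\le R)$ are at least $n^{-1/2}$. Left continuity of $p$ gives $p(R)\ge(\ln n)^{2d+1}/n$.

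Each cube has probability at least $c(\ln n)^{-2d}$. By independence and a union bound, except with probability $C(\ln n)^{2d}n^{-c}$, every cube contains design points with errors in each of
$$
[R,\infty),\quad(-\infty,-R],\quad[t_n,R],\quad[-R,-t_n].
$$
Also $\|\mu-\widehat m\|_\infty\le t_n/2$ w.p.a.1. Thus every cube contains *large* residuals of both signs, with $|r_i|\ge R/2$, and *moderate* residuals of both signs, with $0<|r_i|\le2R$.

*Step 2: representation of functionals.* Let $J$ index either the large or the moderate residuals. Applying (F1) in a cube where $|P|$ is maximal gives
$$
\max_{i\in J}\operatorname{sign}(r_i)P(X_i)\ge\|P\|_\infty/2\qquad(P\in\mathcal P_k).
$$
By the separation theorem, every functional on $\mathcal P_k$ with $|\Lambda(P)|\le N\|P\|_\infty$ can be written as
$$
\Lambda(P)=\sum_{i\in J}s_i\operatorname{sign}(r_i)P(X_i),\qquad s_i\ge0,\quad\sum s_i=2N. \tag{A.1}
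$$

*Step 3: moment matching.* Put $\kappa_i=\varphi_H(0,X_i)\in[c,1]$. Apply (A.1) to $\Lambda_F$ with the large residuals and $N=R^{1-\delta}$, and set $\lambda_i'=s_i/(\kappa_i|r_i|)$. Then
$$
\sum\lambda_i'\le CR^{-\delta}\le1,\qquad\sum\lambda_i'|r_i|\le CR.
$$
Next apply (A.1) to the zero functional with the moderate residuals and $N=1$. Dividing by $\kappa_i|r_i|$ and normalizing gives probability weights $\lambda''$ with $\sum\lambda_i''r_i\kappa_iP(X_i)=0$ on $\mathcal P_k$.

Set $\lambda=\lambda'+(1-\sum\lambda_i')\lambda''$. These are probability weights, and $\sum\lambda_i|r_i|\le CR$. The function
$$
G(z)=\sum_i\lambda_ir_i\kappa_ie^{z^\top X_i}-F(z)
$$
belongs to $\mathcal E(CR,C)$ and has $G^{[k]}=0$. For $\xi=\sum\lambda_iB_{i,H}$, the difference in the statement equals $G(H^{-1}\cdot)/\widehat S_H$. Apply (F3) and Lemma A.1(a). ∎

### A.2 Proof of Lemma 3.1

Finite variance gives $r_*=\max_i|r_i|=o_P(\sqrt n)$. We may thus work on the event that all masses and $\|\epsilon\|_n$ are at most $\sqrt n$.

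*Step 1: optimization.* We follow the argument for Lemma 4.1 of Matsuno and Naito (2026). Let $\Gamma_k$ be the excess of $\|Y-\widehat m-\xi_k\|_n^2$ over the minimal empirical risk on $\mathcal F_n$. Every word is bounded by $Cr_*$. Averaging the candidate updates with the weights of an empirical minimizer, and using convexity, gives
$$
\Gamma_k\le(1-\pi_k)\Gamma_{k-1}+C\pi_k^2r_*^2.
$$
Since $\pi_1=1$, induction yields $\Gamma_k\le Cr_*^2\tau^2/(k+\tau)$. Hence $\Gamma_I\le C/n$.

*Step 2: two approximating spaces.* Take $K=\lceil C\ln n\rceil$ with $C$ large, and let
$$
V=\{P/\widehat S:P\in\mathcal P_{\lceil3\ell_n\rceil}\}.
$$
By Lemma A.1, (F3) and (F4), every $f\in\mathcal F_n$ is within $n^{-2}$, in supremum norm, of each of $\mathcal P_K$ and $V$.

The space $V$ depends only on the design. Let $Z$ be the empirical norm of the projection of $(\epsilon_i)$ onto $V$, evaluated at the design points. Then
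$$
\mathbb EZ^2\le\sigma^2\dim V/n\le C\ell_n^d/n.
$$

*Step 3: inner products.* Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $\mathcal P_K$. Let $\phi_0$ be the normalized component of $\mu$ orthogonal to $\mathcal P_K$, or zero if that component vanishes. By (F1),
$$
\mathbb E\sum_{j=0}^N\sum_{l=1}^N\big(\langle\phi_j,\phi_l\rangle_n-\langle\phi_j,\phi_l\rangle\big)^2\le CK^{4d}/n.
$$
Consequently, w.p.a.1,
$$
|\langle g,Q\rangle_n-\langle g,Q\rangle|\le n^{-1/3}\|g\|\|Q\|
\qquad(g\in\mathrm{span}(\mu,\mathcal P_K),\ Q\in\mathcal P_K). \tag{A.2}
$$

*Step 4: the basic inequality.* Let $f^*$ attain $\beta_n$ and put $\Delta=\widehat\mu-f^*$. Convexity of $\mathcal F_n$ gives $\langle\mu-f^*,\Delta\rangle\le0$. Step 1 gives
$$
\|\Delta\|_n^2\le2\langle\epsilon,\Delta\rangle_n+2\langle\mu-f^*,\Delta\rangle_n+C/n.
$$
Replacing $\Delta$ and $f^*$ by their approximants from Step 2 changes each inner product by $O(n^{-3/2})$. Hence (A.2) and the definition of $Z$ give
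$$
\tfrac12\|\Delta\|^2-C/n\le\|\Delta\|_n^2\le2\|\Delta\|^2+C/n,
$$
$$
\langle\epsilon,\Delta\rangle_n\le Z\|\Delta\|_n+C/n,\qquad
\langle\mu-f^*,\Delta\rangle_n\le n^{-1/3}\beta_n\|\Delta\|+C/n.
$$
Therefore $\|\Delta\|\le C(Z+n^{-1/3}\beta_n+n^{-1/2})$. The triangle inequality proves the upper bound. The lower bound holds because $\widehat\mu\in\mathcal F_n$. ∎

### A.3 Proof of Lemma 3.2

(i) Fix $H\in\mathbb H$ and put $R=\underline b_n$. W.p.a.1, $|\widehat\theta|\le R^{1-\delta}$. Then
$$
F(z)=\{(g-\widehat m)\widehat S_H\}(Hz) \tag{A.3}
$$
belongs to $\mathcal E(2R^{1-\delta},C)$. By (F2) and (F3),
$$
|\Lambda_F(P)|\le R^{1-\delta}C^k\|P\|_\infty\qquad(P\in\mathcal P_k).
$$
Take $k=\lfloor\eta\ln R\rfloor$, with $\eta>0$ so small that $C^k\le R^{\delta/2}$. Lemma A.2, with $\delta/2$ in place of $\delta$, gives $f=\widehat m+\xi$ such that
$$
\|f-g\|_\infty\le CR(C/k)^k\le\exp(-c\ln R\ln\ln R).
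$$

(ii) For $t=\overline b_n+1$ we have $np(t)<1/\ln n$. Thus, w.p.a.1, either all $\epsilon_i<t$ or all $\epsilon_i>-t$. Also $|\widehat\theta|+\|\mu\|_\infty\le t$ w.p.a.1. If $\|f-\mu\|\le1$, some $x\in\mathbb D$ has $|f(x)|\le1+\|\mu\|$. Apply Lemma A.1(c) with $T=2t$, and then Lemma A.1(b). ∎

### A.4 Proof of Theorem 3.1

(i) Every fixed polynomial eventually belongs to $\mathcal E(\underline b_n^{1/2},1)$. Polynomials are dense in $L_2(q)$, so Lemma 3.2(i) gives $\beta_n\to0$ in probability. Apply Lemma 3.1.

(ii) Fix $M$. Let $\mathcal G_M$ be the union of the sets $\mathcal F_n$ over all $n$ and all samples with $|\widehat\theta|\le M$ whose errors obey the one-sided bound. By (A3), it suffices to show that $\mu$ has positive distance from $\mathcal G_M$.

Otherwise some sequence $f_j\in\mathcal G_M$ converges to $\mu$ almost everywhere. The residuals have a common one-sided bound. Lemma A.1(c), applied at one point of convergence, shows that the masses are bounded. The $f_j$ are then uniformly bounded on $\Omega$. By Montel's theorem, a subsequence converges to a holomorphic function. This limit agrees with the continuous function $\mu$ on $\mathbb D$, a contradiction.

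(iii) When $|\widehat\theta|\le M$, the factors $(u^{-1})'(\widehat m(X_j))$ lie between two positive constants. The bounds on $\Omega$ and part (c) of Lemma A.1 therefore persist, with constants depending on $M$. Since $Y_i\ge0$, the residuals have a common lower bound.

If $D_U(\mu,u^{-1}(f_j))\to0$, then $f_j\to u(\mu)$ almost everywhere along a subsequence. Indeed, the pointwise divergence is convex in $f_j(x)$, with its only zero at $u(\mu(x))$. The argument for (ii) now applies to $u(\mu)$. ∎

### A.5 Proof of Theorem 3.2

We use $k_n\ln k_n\sim\ln b_n$ and $k_n=o(\ln n)$.

*Upper bound.* Let $k=\lfloor(1-\delta)k_n\rfloor$, and let $P$ be the projection of $\mu$ onto $\mathcal P_k$. Since $C^kk!=b_n^{1-\delta+o(1)}$, (F2) gives $P\in\mathcal E(\underline b_n^{1-\delta/2},1)$ for large $n$. Lemma 3.2(i) yields $\beta_n\le E_k(\mu)+1/b_n$ w.p.a.1. Both $1/b_n$ and the remainders in Lemma 3.1 are $o_P(e^{-k_n})$.

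*Lower bound.* Let $f$ attain $\beta_n$, which is at most $1$ w.p.a.1. Put $k=\lfloor(1+\delta/2)k_n\rfloor$ and $P=(f\widehat S)^{[k]}$. By Lemma 3.2(ii) and (F3),
$$
\|f\widehat S-P\|_\infty\le C\overline b_n(C/k)^k=b_n^{-\delta/2+o(1)}.
$$
In particular, $\|P\|\le C$. By Lemma A.1(a) and (F4), some $Q\in\mathcal P_{\delta k_n/2}$ satisfies $\|1/\widehat S-Q\|_\infty\le Ce^{-ck_n}$. The identity
$$
f-PQ=\frac{f\widehat S-P}{\widehat S}+P\Big(\frac1{\widehat S}-Q\Big)
$$
gives $\|f-PQ\|\le e^{-ck_n}$, with a smaller $c$. Since $PQ\in\mathcal P_{(1+\delta)k_n}$, the lower bound follows.

For the final assertion, divide by $E_{k_n}(\mu)$, let $n\to\infty$, and then let $\delta\to0$. ∎

### A.6 Proof of Theorem 3.3

Part (i) follows from Lemma 3.2(i) with $g=\mu$, together with Lemma 3.1. In the rest of the proof, $f$ attains $\beta_n$. Lemma 3.2(ii) applies to it w.p.a.1.

**Proof of (ii).** We find a complex point at which $\mu$ is much larger than $f$, and then transfer this discrepancy to $\mathbb D$. Normalize $|v|=1$.

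*Step 1: choice of the point.* Put $S_H(z)=\mathbb E\varphi_H(z,X)$ and $a_H=\max_{y\in\mathbb D}v^\top H^{-1}y>0$. Then
$$
|\varphi_H(wv,y)|\le e^{a_H|\operatorname{Re}w|},\qquad 
S_H(wv)=\int_{-a_H}^{a_H}e^{ws}\psi_H(s)\,ds,
$$
where $\psi_H$ is integrable and is not almost everywhere zero near either endpoint. By Titchmarsh (1926), such an integral has $(2a_H/\pi+o(1))t$ zeros in $|w|\le t$.

By Jensen's formula, the mean of $\ln|S_H(wv)|$ on $|w|=t$ is $2a_Ht/\pi+o(t)$. The mean of $a_H|\operatorname{Re}w|$ is exactly $2a_Ht/\pi$. Thus
$$
\chi(w)=\sum_{H\in\mathbb H}\big\{a_H|\operatorname{Re}w|-\ln|S_H(wv)|\big\}
$$
is a sum of nonnegative terms whose mean on this circle is $o(t)$.

The Poisson inequality bounds $\ln\max_{|w|=t/2}|\mu(wv)|$ by three times the mean of $\ln^+|\mu(wv)|$ on $|w|=t$. By (3.1), this mean is at least $2c_0t$ for some $c_0>0$ and all large $t$. Since $\ln^+|\mu(wv)|\le Ct$, the inequality $|\mu(wv)|\ge e^{c_0t}$ holds on a fraction of the circle that is bounded away from zero. We can therefore choose nonrandom points $w_t$ with
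$$
|w_t|=t,\qquad|\mu(w_tv)|\ge e^{c_0t},\qquad\chi(w_t)=o(t).
$$

*Step 2: the discrepancy at that point.* Take $t=(2/c_0)\ln b_n$ and $z_n=w_tv$. Since $t=O(\ln n)$,
$$
\mathbb E\big|\widehat S_H(z_n)/S_H(z_n)-1\big|^2\le e^{2\chi(w_t)}/n\to0.
$$
Thus, w.p.a.1, for all $H\in\mathbb H$,
$$
|\widehat S_H(z_n)|\ge\tfrac12e^{a_H|\operatorname{Re}w_t|-\chi(w_t)}.
$$
It follows that $|\widehat S(z_n)|\ge b_n^{-o(1)}$. With the mass bound, it also follows that
$$
|f(z_n)|\le C\overline b_n\big(1+t+e^{\chi(w_t)}\big)=b_n^{1+o(1)}.
$$
On the other hand, $|\mu(z_n)|\ge b_n^2$. Hence $G=(f-\mu)\widehat S$ satisfies $|G(z_n)|\ge2$.

*Step 3: transfer to $\mathbb D$.* For large $n$, $G\in\mathcal E(e^{c_0t},a+a_0)$. By (F2), there is $C_1$ such that $|P(z_n)|\le(C_1t)^k\|P\|$ for all $k\ge1$ and $P\in\mathcal P_k$. Let $k=\lceil At\rceil$. If the constant $A$ is large enough, (F3) gives
$$
|G(z_n)-G^{[k]}(z_n)|\le e^{c_0t}(C/A)^k\le1,
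$$
$$
\|G-G^{[k]}\|_\infty\le e^{c_0t}\{C/(At)\}^k\le\tfrac12(C_1t)^{-k}.
$$
The first inequality implies $\|G^{[k]}\|\ge(C_1t)^{-k}$. The second then implies $\|G\|\ge\frac12(C_1t)^{-k}$. Since $\beta_n\ge c\|G\|$ and $k\asymp t\asymp\ln b_n$, (ii) follows.

**Proof of (iii).** Define $F$ by (A.3) with $g=\mu$. Then $F\in\mathcal E(\underline b_n,C)$ w.p.a.1. The functional associated with $z_je^{z^\top y}$ is $P\mapsto\partial_jP(y)$. Hence (F1) gives, for $P\in\mathcal P_k$,
$$
\Lambda_F(P)=\frac1n\sum_i\kappa_iP(X_i+H\zeta)+O\big(|\widehat\theta|k^2\|P\|_\infty\big). \tag{A.4}
$$

*Upper bound on $\beta_n$.* Fix $\delta\in(0,1/2)$. Apply the extremal property of Chebyshev polynomials on lines through the origin. It gives $|P(y)|\le\cosh(k\omega)\|P\|_\infty$ whenever $\max_j|y_j|\le\cosh\omega$.

Take $k=\lfloor(1-2\delta)\omega^{-1}\ln b_n\rfloor$. By (A.4), the hypothesis of Lemma A.2 holds w.p.a.1. Therefore
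$$
\beta_n\le Cb_n(C/k)^k=\exp\{-(1+o(1))k\ln k\}.
$$

*Lower bound on $\beta_n$.* Now take $k=\lceil(1+\delta)\omega^{-1}\ln b_n\rceil$. Choose an index $j$ and a sign with $\pm(H\zeta)_j=\cosh\omega-1$. Let $P(y)=T_k(\pm y_j)$, where $T_k$ is the Chebyshev polynomial.

All the values $P(X_i+H\zeta)$ are at least $-1$. For any fixed $\omega'\in(0,\omega)$, a fraction of them bounded away from zero are at least $e^{k\omega'}/2$, w.p.a.1. Choosing $\omega'>\omega/(1+\delta)$ in (A.4) gives $\Lambda_F(P)\ge b_n^{1+c}$.

Write $f=\widehat m+\sum\lambda_iB_{i,H}$ and $G=(f-\mu)\widehat S_H$. Then
$$
|\Lambda_{G(H\cdot)}(P)|=\Big|\sum_i\lambda_ir_i\kappa_iP(X_i)-\Lambda_F(P)\Big|\ge b_n^{1+c}-C\overline b_n\ge1.
$$
By (F2) and the chain rule, $|\partial^\alpha G(0)|\ge C^{-k}$ for some $|\alpha|\le k$. So $G^{[2k]}$ has a coefficient of modulus at least $C^{-k}/k!$, and (F2) yields $\|G^{[2k]}\|\ge C^{-k}/k!$ with a larger $C$.

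By (F3), $\|G-G^{[2k]}\|_\infty\le b_n^2(C/k)^{2k}$, which is of smaller order. Hence
$$
\beta_n\ge\exp\{-(1+o(1))k\ln k\}.
$$
Letting $\delta\to0$ in the two bounds proves (iii). ∎

### A.7 Proof of Proposition 4.1

*Upper bounds.* Under (M1), the new errors satisfy (A2) and (A5), with $b_n\asymp n^{1/\nu}$. The first term in Theorem 3.3(i) is then smaller than every power of $1/n$.

Under (M2), let the amplitudes $\pm n^{1/4}$ take the role of the residuals, and put $R=n^{1/4}$. These amplitudes are both large and moderate in the sense of Lemma A.2. Its Step 1 therefore only requires a design point in every cube, which holds w.p.a.1. Thus Lemma 3.2(i) holds with $n^{1/4}$ in place of $\underline b_n$. Lemma 3.1 also holds, because it uses the amplitudes only through $r_*=o_P(\sqrt n)$. The same rate follows.

The proofs of Lemmas 3.1 and 3.2(i) involve $\mu$ only through a bound on $\|\mu\|_\infty$ and through (A3). They remain valid along any sequence $\mu_n\in\mathcal E(M,a)$, since the least squares estimator is $O_P(1)$ along it. This proves uniformity.

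*Lower bound.* The argument is standard; compare Ibragimov (2001). Let $k=\lfloor\ell_n/4\rfloor$, and let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $\mathcal P_k$, so that $N\asymp\ell_n^d$. For a small $\eta>0$ and $s\in\{0,1\}^N$, put
$$
\mu_s=\eta\sigma n^{-1/2}\sum_js_j\phi_j .
$$
By (F2), $\mu_s\in\mathcal E(n^{-1/4+o(1)},a)\subset\mathcal E(M,a)$ for large $n$.

The Varshamov–Gilbert bound supplies at least $2^{N/8}$ of these functions, in addition to $0$, with pairwise squared distances at least $\eta^2\sigma^2N/(8n)$. The Kullback–Leibler divergence of each sample distribution from the one with $\mu=0$ is at most $\eta^2N/2$. For small $\eta$, this is below one tenth of the logarithm of the number of functions. Theorem 2.5 of Tsybakov (2009) then shows that every estimator errs by at least half the separation, for one of these functions, with probability bounded away from zero. Independent randomization leaves the divergences unchanged. ∎
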